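# Short Proofs of Causal Identifiability with Heterogeneous Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, He and Ni (2022) showed that a bivariate causal graph is identifiable, even with feedback and confounding, when the causal effects vary with a covariate and the noise covariance does not. They gave separate theorems for two multivariate settings. This paper derives all three results from one inequality: a variable can be predicted from any set of other variables containing its parents, with mean squared error at most its noise variance. The proof takes two short paragraphs and applies to every graph. It concerns distribution equivalence of models on the real line. The stronger bivariate statement, for a single pair of parameters and any covariate interval, follows from one entry of the precision matrix. Fixed-parameter versions of the two multivariate results are also proved, under explicit conditions.

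## 1 INTRODUCTION

A single Gaussian distribution cannot reveal which of two variables causes the other. A family of Gaussian distributions can, if its members share a noise covariance and differ in their causal effects. This is the principle behind the CHOD model of Zhou, He and Ni (2022), hereafter ZHN. Their main result, Theorem 1 of that paper, identifies bivariate graphs with both cycles and confounders. Their Theorem 2 treats acyclic graphs with confounders, under a variance condition and a restriction on the confounding. Their Theorem 3 treats disjoint cycles without confounders, outside an exceptional condition (⋆).

**Related work** ZHN explain the bivariate result by asking which marginal variances are constant in the covariate, and they find a causal ordering by repeatedly locating roots. The inequality used here grew out of the first idea, and the first paragraph of Section S1.3 is their root argument. The survey of Ni (2026, Section 8.3) explains the unconfounded acyclic pair through the residual variance of the reverse regression. It notes that general graphs with cycles and confounders are not covered.

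Several other ingredients have precedents. Chen, Drton and Wang (2019) compare residual variances to order variables with equal noise variances. The diagonal of the precision matrix is used to locate childless nodes by Ghoshal and Honorio (2018), and to compare two environments by Ghoshal, Bello and Honorio (2019). Rolland et al. (2022) give a nonlinear analogue. These works assume acyclicity and independent noises. Drton, Hollering and Wu (2023) distinguish graphs by algebraic relations among precision entries. Lacerda et al. (2008) and Drton et al. (2025) study disjoint cycles with non-Gaussian noise.

In this paper, Theorem 1 replaces the three separate results by one argument that tests each edge on its own. It needs no list of graphs, no causal ordering and no induction, and it never solves for the parameters of a competing model. Theorem 2 proves the bivariate result for fixed parameters. These two theorems are the main contribution. Theorems 3 and 4 add the multivariate fixed-parameter statements and are not needed for the first two.

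The supplement containing ZHN's proofs and condition (⋆) was not available to me, so all comparisons are with their main text. In particular, identity (3) below is standard and may appear in that supplement.

## 2 PRELIMINARIES OF CAUSAL DISCOVERY

Consider a linear system $X=BX+\varepsilon$ on nodes $1,\dots,p$, where $B=[b_{j\ell}]$ has zero diagonal and $\varepsilon$ has positive definite covariance $S=[\sigma_{j\ell}]$. Its *mixed graph* has an edge $\ell\to j$ when $b_{j\ell}\ne0$, and an edge $\ell\leftrightarrow j$ when $\ell\neq j$ and $\sigma_{j\ell}\neq0$. The directed edges form the *causal graph* $\mathcal G$.

Write $pa(j)$ for the parents of $j$, and $ds(j)$ for the nodes joined to $j$ by a bidirected path. A set is *ancestral* if it contains the parents of all its members. A *causal ordering* lists every node after its parents. A graph has *disjoint cycles* if no two directed cycles share a node.

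## 3 METHOD

### 3.1 Model

Let the covariate $Z$ range over an interval. ZHN formulate their model on $\mathbb R$. Given $Z=z$,

$$X=B(z)X+\varepsilon,\qquad \varepsilon\sim N(0,S),\tag{1}$$

where $B$ is continuous, $I-B(z)$ is invertible, and $S$ does not depend on $z$. As in ZHN, each effect $b_{j\ell}$ is either identically zero or non-constant, and $\ell\to j$ is an edge in the second case. The law of $X$ given $Z=z$ is centered Gaussian with precision matrix

$$\Omega(z)=(I-B(z))^TS^{-1}(I-B(z)).$$

All moments below are conditional on $Z=z$.

### 3.2 Causal Structure Identifiability

Say that two parameters $(B,S)$ and $(B',S')$ *match* if they give the same law at every $z$. A *CHOD model* is the set of parameters with a given mixed graph. Two models are *distribution equivalent* if every parameter of each is matched by a parameter of the other. Identifiability in the sense of ZHN means that distribution equivalent models have the same causal graph.

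For intuition, take two variables. If $X_1$ is not a cause of $X_2$, then $X_2=\varepsilon_2$, whose variance is bounded in $z$. If $X_1$ is a cause, a growing effect can make the variance of $X_2$ unbounded. With more variables, the others are first regressed out. For $j\neq\ell$, put

$$v_{j\ell}(z)=\min_{c}\ \mathbb E\Big(X_j-\sum_{i\ne j,\ell}c_iX_i\Big)^2.\tag{2}$$

This function is determined by the law of $X$. When $\ell\not\to j$ it need not be constant, but it is always *bounded*, whatever cycles or confounders are present.

**Theorem 1 (Arbitrary Graphs with Cycles and Confounders).** *Let $Z$ range over $\mathbb R$ and let $p\geq 2$. If every parameter of a CHOD model with causal graph $\mathcal G$ is matched in a CHOD model with causal graph $\mathcal G'$, then $\mathcal G\subseteq\mathcal G'$. In particular, distribution equivalent CHOD models have the same causal graph.*

This gives all three of ZHN's identifiability conclusions, without their side conditions. One may ask for more, however. ZHN word their definition in one direction only, and the covariate may have a compact range. The remaining theorems allow any interval and need only a single matching pair, so they cover those readings too.

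**Theorem 2 (Bivariate Graphs with Cycles and Confounders, Fixed Parameters).** *Let $p=2$. Node $\ell$ is a direct cause of the other node if and only if $\Omega_{\ell\ell}$ is non-constant. Hence any two matching parameters have the same causal graph.*

For acyclic graphs, the relevant assumption is ZHN's variance condition, imposed for every causal ordering:

**(V)** If $A$ is ancestral and $pa(j)\not\subseteq A$, then $\operatorname{Var}(X_j\mid X_A)$ is non-constant.

Example 4 shows that imposing it for just one ordering is not enough at fixed parameters.

**Theorem 3 (Acyclic Graphs with Confounders, Fixed Parameters).** *Let $(B,S)$ and $(B',S')$ match and have acyclic graphs, and let $(B,S)$ satisfy (V). Then every causal ordering of $\mathcal G'$ is one of $\mathcal G$. Thus the graphs have the same orderings if both parameters satisfy (V). If $pa(j)\cap ds(j)=\emptyset$ for all $j$ in both mixed graphs, then $(B,S)=(B',S')$.*

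For cyclic graphs without confounders, write $S^{-1}=\operatorname{diag}(\kappa_1,\dots,\kappa_p)$. For an ancestral set $A$, let

$$W^A(b)=(I-b_{AA})^TS_{AA}^{-1}(I-b_{AA}),$$

a matrix of polynomials in free weights $b$ on the edges of $\mathcal G$. The precision matrix of $X_A$ is $W^A(B(z))$. Call $(B,S)$ *regular* if the following two conditions hold.

**(R1)** For every ancestral $A$ and distinct $j,\ell\in A$, any polynomial of degree at most two in $W^A_{\ell\ell}$, $W^A_{jj}$, $(W^A_{j\ell})^2$ that vanishes at $b=B(z)$ for all $z$ vanishes for all $b$.

**(R2)** For every two-cycle $j\rightleftarrows\ell$, the function $\kappa_jb_{j\ell}+\kappa_\ell b_{\ell j}$ is nonzero on a dense set.

**Theorem 4 (Disjoint Cycles without Confounders, Fixed Parameters).** *Let $(B,S)$ and $(B',S')$ match, with $S,S'$ diagonal and both graphs having disjoint cycles. If $(B,S)$ is regular, then $(B,S)=(B',S')$.*

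*Regularity is generic. Fix $\mathcal G$ and $S$, and expand the effects in $K\ge10$ linearly independent continuous functions with no common zero. Then (R1) and (R2) hold for Lebesgue-almost all coefficients.*

The last statement includes the ten B-splines used in ZHN's experiments. The four proofs follow the references, in Section S1.

## 4 EXAMPLES

These examples mark the limits of the theorems. The proofs do not use them.

**Example 1: marginal variances do not suffice for Theorem 2.** Let $S=I$, $b_{12}=\sinh 2z$ and $b_{21}=-\tanh z$. Then $1-b_{12}b_{21}=\cosh 2z$, so
$$\operatorname{Var}(X_1)=\frac{1+b_{12}^2}{(1-b_{12}b_{21})^2}=1,$$
although $2\to1$.

**Example 2: inclusion in Theorem 1 can be strict.** Every parameter of the chain $1\to2\to3$ also satisfies
$$X_3=(b_{32}-1)X_2+b_{21}X_1+(\varepsilon_2+\varepsilon_3).$$
It is therefore matched by a parameter with the extra edge $1\to3$. With unrestricted confounding, fixed-parameter identifiability fails for $p=3$.

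**Example 3: Theorem 4 needs an exceptional set.** Put $c=\cos z$, $s=\sin z$ and $y=c/(\sqrt2+s)$. Take

$$(b_{21},b_{31},b_{32})=(c,s,y),\qquad S=I,$$

$$(b'_{12},b'_{13},b'_{23})=\Big(\frac y{\sqrt2},\frac s2,\frac c{\sqrt2}\Big),\qquad S'=\operatorname{diag}(\tfrac12,1,2),$$

with all other effects zero. The two graphs are acyclic with opposite orderings. Since $c-sy=\sqrt2\,y$, both parameters give

$$\Omega=\begin{pmatrix}2&-\sqrt2\,y&-s\\-\sqrt2\,y&1+y^2&-y\\-s&-y&1\end{pmatrix}.$$

**Example 4: one ordering is not enough in (V).** Let $Y$ have the law in Example 3, with $z\in\mathbb R$. Adjoin independent standard normal roots $X_4,X_5$, and put $(X_1,X_2,X_3)=(Y_1+zX_4,\,Y_2,\,Y_3+zX_5)$. Substitution into the two systems gives matching unconfounded parameters with different graphs. They satisfy the variance condition along the orderings $(4,1,2,5,3)$ and $(5,3,2,4,1)$, respectively, because each variance concerned either equals $1+\cos^2z$ or is at least $z^2$.

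## 5 DISCUSSION

Under distribution equivalence, CHOD models are identifiable because a fixed noise variance bounds the error of predicting a variable from its parents. This also answers, in that sense, the multivariate case with cycles and confounders that ZHN left open. The answer uses an unbounded effect function, and by Example 2 it does not extend to all fixed parameters. The proofs of Theorems 1 and 2 use only second moments, so Gaussianity is not needed for them.

Theorem 1 has no exceptional condition. Theorem 4 has one, and I make no claim about how it compares with (⋆). An exact description of the non-identifiable parameters in that setting is not attempted here.

## S1 PROOFS

### S1.1 Proof of Theorem 1

Suppose $\ell\to j$ is an edge of $\mathcal G$ but not of $\mathcal G'$. For any parameter of the second model, taking $c_i=b'_{ji}(z)$ in (2) leaves the residual $\varepsilon'_j$. Hence $v_{j\ell}(z)\le\sigma'_{jj}$ for all $z$.

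In the first model, take any $S$. Give the edges smooth non-constant effects with pairwise disjoint supports, with $b_{j\ell}(z)=z$ for all large $z$. At most one effect is nonzero at each $z$, so $\det(I-B(z))=1$. For large $z$ we have $X_j=z\varepsilon_\ell+\varepsilon_j$ and $X_i=\varepsilon_i$ for $i\ne j$. Every residual in (2) then has coefficient $z$ on $\varepsilon_\ell$, so $v_{j\ell}(z)\ge\lambda_{\min}(S)\,z^2$. This is unbounded, so the parameter has no match in the second model, a contradiction. ∎

*Remark.* The parameter just constructed satisfies (V). Indeed, let $k\to i$ with $i,k\notin A$. Where only $b_{ik}=t$ is active, $\operatorname{Var}(X_i\mid X_A)=\operatorname{Var}(t\varepsilon_k+\varepsilon_i\mid\varepsilon_A)$ is a quadratic in $t$ with positive leading coefficient, and $t$ takes infinitely many values. So Theorem 1 also holds when (V) is made part of the model.

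### S1.2 Proof of Theorem 2

Let $\{j,\ell\}=\{1,2\}$ and $S^{-1}=[\kappa_{j\ell}]$. Column $\ell$ of $I-B(z)$ is $e_\ell-b_{j\ell}(z)e_j$, so

$$\Omega_{\ell\ell}(z)=\kappa_{\ell\ell}-2\kappa_{j\ell}\,b_{j\ell}(z)+\kappa_{jj}\,b_{j\ell}(z)^2,\qquad\kappa_{jj}>0.\tag{3}$$

If $b_{j\ell}\equiv0$, this is constant. Otherwise $b_{j\ell}$ is continuous and non-constant on an interval, so it takes at least three values. A quadratic takes no value three times, so $\Omega_{\ell\ell}$ is non-constant. ∎

*Remark (discrete covariates).* The proof works on any covariate set, without continuity, if each nonzero effect takes at least three values. Two values do not suffice: $b_{21}=\pm1$ with $S=I$ matches $b'_{12}=\pm\frac12$ with $S'=\operatorname{diag}(\frac12,2)$, the other effects being zero.

For distribution equivalence of bivariate models, even two covariate values suffice. If $\ell\to j$ is in $\mathcal G$, choose effects in $(-1,1)$ for which (3) is non-constant. Every matching parameter then has the edge $\ell\to j$. Thus $\mathcal G\subseteq\mathcal G'$, and equality follows by symmetry.

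### S1.3 Proof of Theorem 3

Label the nodes so that $1,\dots,p$ is a causal ordering of $\mathcal G'$. At each $z$, define $\varepsilon=(I-B)X$ and $\varepsilon'=(I-B')X$ from the same vector $X$. Suppose inductively that $A=\{1,\dots,j-1\}$ is ancestral in $\mathcal G$. Then $X_A$, $\varepsilon_A$ and $\varepsilon'_A$ span the same linear space. Hence $\operatorname{Var}(X_j\mid X_A)=\operatorname{Var}(\varepsilon'_j\mid\varepsilon'_A)$ is constant, and (V) gives $pa(j)\subseteq A$. So $1,\dots,p$ is a causal ordering of $\mathcal G$.

For the last assertion, suppose inductively that $B$ and $B'$ agree in the rows of $A$, so that $\varepsilon_A=\varepsilon'_A$. Regressing $\varepsilon_j$ on $\varepsilon_A$ gives the constant vector $\gamma=S_{AA}^{-1}S_{Aj}$. It vanishes outside $ds(j)$, because $S$ is block diagonal along the bidirected components. Define $\gamma'$ in the same way. Computing $\mathbb E(X_j\mid X_A)$ from both parameters gives

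$$\sum_{i<j}(b_{ji}-b'_{ji})X_i=\sum_{i<j}(\gamma'_i-\gamma_i)\varepsilon_i.\tag{4}$$

Suppose $\gamma\ne\gamma'$, and let $\ell$ be the last index where they differ. Each $\varepsilon_i$ is $X_i$ minus a combination of earlier variables, so comparing coefficients of $X_\ell$ gives
$$b_{j\ell}-b'_{j\ell}\equiv\gamma'_\ell-\gamma_\ell\ne0.$$
One of $\gamma_\ell,\gamma'_\ell$ is nonzero. In that mixed graph $\ell\in ds(j)$, so the effect of $\ell$ on $j$ is zero. The other effect is then a nonzero constant, which is excluded.

Thus $\gamma=\gamma'$, and (4) shows that row $j$ agrees. By induction $B=B'$, and hence $S=S'$. ∎

### S1.4 Proof of Theorem 4

Use induction on $p$, the case $p\le1$ being trivial. For diagonal $S$ and $j\neq\ell$,

$$\Omega_{\ell\ell}=\kappa_\ell+\sum_i\kappa_ib_{i\ell}^2,\qquad \Omega_{j\ell}=-\kappa_jb_{j\ell}-\kappa_\ell b_{\ell j}+\sum_i\kappa_ib_{ij}b_{i\ell}.\tag{5}$$

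Let $C$ be a strongly connected component of $\mathcal G'$ with no outgoing edge. Since cycles are disjoint, $C$ is either a childless node or a cycle in which each node has exactly one child. We first show that $\kappa=\kappa'$ on $C$ and that $B,B'$ agree in the columns of $C$.

**A childless node.** If $C=\{\ell\}$, then $\Omega_{\ell\ell}\equiv\kappa'_\ell$. By (R1), this holds for all weights on $\mathcal G$. By (5), $\ell$ is childless in $\mathcal G$ and $\kappa_\ell=\kappa'_\ell$.

**A cycle.** Let $\ell\to j$ be an edge of $C$ in $\mathcal G'$. Put

$$w=\Omega_{j\ell},\qquad P=\kappa'_j(\Omega_{\ell\ell}-\kappa'_\ell),\qquad Q=\begin{cases}\kappa'_\ell(\Omega_{jj}-\kappa'_j),&|C|=2,\\0,&|C|>2.\end{cases}$$

With $u=\kappa'_jb'_{j\ell}$ and $r=\kappa'_\ell b'_{\ell j}$, formula (5) gives $w=-(u+r)$, $P=u^2$ and $Q=r^2$. Therefore

$$w^2+P-Q=-2w\kappa'_jb'_{j\ell},\qquad (w^2+P-Q)^2=4w^2P.\tag{6}$$

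By (R1), the second relation holds for all weights on $\mathcal G$.

Since $\Omega_{\ell\ell}=\kappa'_\ell+\kappa'_j(b'_{j\ell})^2$ is non-constant, $\ell$ has a child in $\mathcal G$. For any such child $i$, set $b_{i\ell}=t$ and all other weights to zero. Then $Q$ is constant and $P=\kappa'_j\kappa_it^2+\text{const}$. Compare coefficients of $t^4$ in the second relation.

- If $i\ne j$, then $w=0$, and we get $(\kappa'_j\kappa_i)^2=0$, which is impossible.
- If $i=j$, then $w=-\kappa_jt$, and we get $(\kappa_j^2+\kappa_j\kappa'_j)^2=4\kappa_j^3\kappa'_j$, that is, $\kappa_j=\kappa'_j$.

So each node of $C$ has the same unique child in both graphs, and $\kappa=\kappa'$ on $C$. If $|C|>2$, then $b_{j\ell}=-w/\kappa_j=b'_{j\ell}$. If $|C|=2$, the first relation in (6) now holds for both parameters, so $b_{j\ell}=b'_{j\ell}$ wherever $w\ne0$. By (R2) and continuity, they agree everywhere.

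**Removing $C$.** Put $L=I-B$. No edge leaves $C$, so $L$ is block triangular, $L_{CC}$ is invertible, and
$$\Omega_{C,\cdot}=L_{CC}^TS_{CC}^{-1}L_{C,\cdot}.$$
The same equation holds for $L'=I-B'$, with the same first two factors. Hence $B,B'$ also agree in the rows of $C$. The complement of $C$ is ancestral in both graphs, so the restrictions to it match and inherit all the hypotheses. Induction gives $(B,S)=(B',S')$.

**Genericity.** Fix $A,j,\ell$. The polynomials in (R1), viewed as functions of $b$, form a space with a basis $f_1,\dots,f_d$, where $d\le10$. By linear independence, $\det[f_m(b^{(n)})]_{m,n\le d}$ is a nonzero polynomial in $b^{(1)},\dots,b^{(d)}$.

The $K\ge d$ expansion functions are also linearly independent. So there are points $z_1,\dots,z_d$ at which the linear map from coefficients to edge weights $(B(z_1),\dots,B(z_d))$ is onto. Thus $\det[f_m(B(z_n))]\ne0$ for almost all coefficients, and then no nonzero member of the space vanishes along $B$. There are finitely many choices of $A,j,\ell$, which proves (R1).

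At each rational $z$, the expression in (R2) is a nonzero linear function of the coefficients. For almost all coefficients it is therefore nonzero at every rational $z$, which proves (R2). ∎
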